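# On the solution uniqueness characterization beyond polyhedral gauge recovery: a sharp dimension bound

Claude

*Autonomous unpublished manuscript*

This paper determines how far polyhedrality can be relaxed in J.Ch. Gilbert's characterization of solution uniqueness for the gauge recovery problem, and in the associated linear algebra test. The gauges considered are finite on $\mathbb R^n$ and positive outside the origin. We first show that, if the test is correct for all systems of at most $m$ equations, $1\le m\le n-1$, then the extreme points of the unit ball have zero $(n-m)$-dimensional Hausdorff measure, and are countable when $m=n-1$. We then show that this cannot be improved. For $m\le n-2$, there is a norm that satisfies the full characterization for all these systems and whose ball has a set of extreme points of dimension exactly $n-m$. There is also a nonpolyhedral norm that satisfies it for all systems. Finally, polyhedral gauges are the only ones that satisfy, for all data, both this characterization and that of the relative interior of the solution set. As many as $n-1$ equations may be needed to reveal a failure.

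**Keywords:** extreme point - gauge recovery - Hausdorff dimension - polyhedral gauge - radial cone - sharp minimum - solution uniqueness.

**AMS MSC 2020:** 28A78, 41A52, 52A20, 90C25, 90C46.

**Table of contents**

1. Introduction
2. Convex analysis tools
3. Restrictions on the unit ball
4. Nonpolyhedral norm recovery
5. A characterization of polyhedral gauges
6. Conclusion

## 1 Introduction

In [5; 2017], J.Ch. Gilbert extended to polyhedral gauges the uniqueness conditions that H. Zhang, W. Yin, and L. Cheng [16; 2015] had obtained for the $\ell_1$ norm. The problem is

$$(P_f)\qquad \begin{cases}\inf f(x)\\ Ax=b,\end{cases}$$

where $f$ is a gauge on $\mathbb R^n$ and $A$ is a real matrix with $n$ columns. At a feasible point $\bar x$, the conditions read

$$\exists\,\bar y \text{ such that } A^\top\bar y\in\operatorname{ri}\partial f(\bar x),\tag{1.1a}$$

$$\operatorname{aff}\partial f(\bar x)+\mathcal R(A^\top)=\mathbb R^n.\tag{1.1b}$$

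When $f$ is polyhedral, the following three claims are true.

- **(U)** $\operatorname{Sol}(P_f)=\{\bar x\}$ if and only if (1.1a) and (1.1b) hold.
- **(R)** $\bar x\in\operatorname{ri}\operatorname{Sol}(P_f)$ if and only if (1.1a) holds.
- **(L)** For $\bar x\in\operatorname{ri}\operatorname{Sol}(P_f)$, the solution is unique if and only if (1.1b) holds.

The first two are propositions 4.3 and 4.2 of [5]. The third underlies algorithm 4.14 of that paper, which computes a point in the relative interior of the solution set and then performs a linear algebra test. The proofs rely on polyhedrality. We ask how much of this assumption is needed.

Throughout, $n\ge2$ and the gauge $f$ is *finite, and positive outside the origin*. Its unit ball $\mathcal B:=\{x:f(x)\le1\}$ is then compact and has zero in its interior. This covers all norms, but not the gauges with infinite values or nontrivial zeros that [5] also allows. We say that $f$ satisfies $(\mathrm U_m)$, $(\mathrm R_m)$, or $(\mathrm L_m)$ if the corresponding claim is true for every $A$ of rank at most $m$, every $b$, and every feasible $\bar x$. Property $(\mathrm U_m)$ implies $(\mathrm L_m)$. Injective matrices raise no difficulty, so the case $m=n-1$ covers all data.

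Several lines of work bear on the question. Conditions (1.1) express that $\bar x$ is a sharp minimum, which yields recovery at a linear rate from noisy data; see Grasmair, Haltmeier, and Scherzer [6; 2011] for the $\ell_1$ norm and Fadili, Nghia, and Tran [4; 2023] in general. For nonpolyhedral regularizers, a unique solution need not be sharp [4], and uniqueness for given data is characterized with descent or radial cones [2, 3, 7]. In approximation theory, sharpness is called strong uniqueness [10], and $(\mathrm U_m)$ says that unique best approximations from subspaces of dimension at least $n-m$ are strongly unique. Kobos and Lewicki [9; 2025] study a quadratic version of this implication for complex polytope norms. These works start from a given function or class of functions. The closest result we know in the converse direction is Klee's theorem [8; 1959] that a compact convex set with closed radial cones is a polytope. It does not settle the question, since even $(\mathrm U_{n-1})$ does not force these cones to be closed (example 2.2).

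Our main result measures the possible departure from polyhedrality by the Hausdorff dimension of the set $\operatorname{ext}\mathcal B$ of extreme points. Among the gauges that satisfy $(\mathrm L_m)$, and also among the norms that satisfy $(\mathrm U_m)$,

$$\max\ \dim_H(\operatorname{ext}\mathcal B)=\begin{cases}n-m&\text{if }1\le m\le n-2,\\ 0&\text{if }m=n-1.\end{cases}\tag{1.2}$$

As $m$ increases, the maximum thus takes the values $n-1,n-2,\dots,2,0$, and skips the value one.

The upper bound is proved in section 3, in a stronger form: $\operatorname{ext}\mathcal B$ has zero $(n-m)$-dimensional measure, and is countable if $m=n-1$. Section 4 shows that, for $m\le n-2$, even this measure statement is optimal. It also shows that any convex body of dimension $n-m$ is a face of the ball of a nonpolyhedral norm satisfying $(\mathrm U_m)$, and that the properties $(\mathrm U_1),\dots,(\mathrm U_{n-1})$ are all different. In section 5, we prove that $(\mathrm U_{n-1})$ and $(\mathrm R_1)$ together imply polyhedrality, whereas, for $n\ge3$, $(\mathrm U_{n-2})$ and $(\mathrm R_{n-1})$ together do not.

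## 2 Convex analysis tools

### 2.1 Notation

Our references for convex analysis are [12, 14]. We write $\mathcal N(A)$ and $\mathcal R(A)$ for the null space and range of $A$, $e_l$ for the canonical basis vectors, $\|\cdot\|$ for the Euclidean norm, "co" for the convex hull, and $\pm S:=S\cup(-S)$. Finite sets count as countable. A *convex body* is a compact convex set with nonempty interior.

For a point $x$ of a compact convex set $C$, the *radial cone*, the *tangent cone*, and the lineality space of the latter are

$$K_C(x):=\mathbb R_+(C-x),\qquad T_C(x):=\operatorname{cl}K_C(x),\qquad V_C(x):=T_C(x)\cap(-T_C(x)).$$

The normal cone is $N_C(x)$. One has $V_C(x)=N_C(x)^\perp$ and

$$u\in\operatorname{ri}N_C(x)\quad\Longrightarrow\quad T_C(x)\cap u^\perp=V_C(x).\tag{2.1}$$

Such a $u$ is nonzero when $x$ is a boundary point of a convex body. A subspace $W$ is said to *isolate* $x$ in $C$ if $C\cap(x+W)=\{x\}$, that is, if $W\cap K_C(x)=\{0\}$.

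Faces are nonempty, and a face of $C$ is *proper* if it differs from $C$. The face *exposed* by $u$ is the set of maximizers of $\langle u,\cdot\rangle$ on $C$. Every face $F$ satisfies $F=C\cap\operatorname{aff}F$.

A *dimension function* is a continuous nondecreasing $\theta:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at zero. The Hausdorff measure $\mathcal H^\theta(S)$ is the limit, as $\delta\downarrow0$, of the infimum of $\sum_i\theta(\operatorname{diam}S_i)$ over the countable covers of $S$ by sets $S_i$ of diameter at most $\delta$. We write $\mathcal H^s$ when $\theta(t)=t^s$.

Two classical theorems will be used.

- *Straszewicz* [12; th. 18.7]: a compact convex set is the closed convex hull of its exposed points.
- *Larman* [11]: for a convex body in $\mathbb R^p$, the union of the relative boundaries of its proper faces of positive dimension has zero $\mathcal H^{p-1}$ measure.

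### 2.2 Geometric form of the conditions

If $\bar x=0$, then $b=0$, the solution is unique, and $0\in\operatorname{int}\partial f(0)$, so that the three claims are true. Otherwise, scaling $(\bar x,b)$ reduces the situation to $f(\bar x)=1$. The following lemma is standard (see [2, 4] for points 1 and 5).

**Lemma 2.1 (geometric form of the conditions)** *Let $\bar x$ be feasible with $f(\bar x)=1$. Set $W:=\mathcal N(A)$ and let $K,T,V,N$ be the cones of $\mathcal B$ at $\bar x$. Then*

1. *$\operatorname{Sol}(P_f)=\{\bar x\}$ if and only if $W\cap K=\{0\}$;*
2. *$\bar x\in\operatorname{ri}\operatorname{Sol}(P_f)$ if and only if $W\cap K$ is a subspace;*
3. *(1.1a) holds if and only if $W\cap T$ is a subspace;*
4. *when $\bar x$ is a solution, (1.1b) holds if and only if $W\cap V=\{0\}$;*
5. *(1.1a) and (1.1b) both hold if and only if $W\cap T=\{0\}$.*

PROOF. 1), 2) If $\bar x$ is a solution, then $W\cap K=\mathbb R_+(\operatorname{Sol}(P_f)-\bar x)$, which gives both claims. If it is not, some $d\in W$ satisfies $f(\bar x+d)<1$. Then $d\in K$ and $-d\notin K$, so that both sides of each equivalence are false.

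3) The cone $N$ is generated by $\partial f(\bar x)=\{u\in N:\langle u,\bar x\rangle=1\}$. Hence (1.1a) means that $W^\perp\cap\operatorname{ri}N\ne\emptyset$. By [12; th. 20.2], this fails exactly when some $d\in W$ is nonpositive on $N$ without vanishing on it, that is, when $W\cap T\not\subset V$.

4) Since $\bar x$ is a solution, $\partial f(\bar x)$ meets $W^\perp$. The left-hand side of (1.1b) therefore contains zero and equals $\operatorname{span}N+W^\perp$. Its orthogonal complement is $V\cap W$.

5) Combine points 3 and 4, noting that (1.1a) makes $\bar x$ a solution. □

If $W\cap K$ is a subspace, it lies in $V$. Thus the "if" parts of (U) and (L) are always true. Consequently, with $C=\mathcal B$, the properties take the following form:

$$(\mathrm L_m):\quad W\text{ isolates }x\text{ in }C\text{ and }\operatorname{codim}W\le m\ \Longrightarrow\ W\cap V_C(x)=\{0\},\tag{2.2}$$

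$$(\mathrm U_m):\quad W\text{ isolates }x\text{ in }C\text{ and }\operatorname{codim}W\le m\ \Longrightarrow\ W\cap T_C(x)=\{0\}.\tag{2.3}$$

We use (2.2) and (2.3) as definitions for any nonempty compact convex set $C$ and any $m\ge0$. They are unchanged if the ambient space is replaced by the direction space $S$ of $\operatorname{aff}C$: replace $W$ by $W\cap S$ in one direction, and by $W+S^\perp$ in the other.

Every subspace that violates (2.3) contains a line that violates it. Therefore

$$f\text{ satisfies }(\mathrm U_{n-1})\iff T_{\mathcal B}(x)\subset\pm K_{\mathcal B}(x)\ \text{ for all }x\in\mathcal B.\tag{2.4}$$

**Example 2.2 (an infinite polygon)** Let $n=2$ and let $\mathcal B$ be the convex hull of the points

$$\big(\pm(1+t),\ \pm(2-t^2)\big),\qquad t\in\{0,1,\tfrac12,\tfrac13,\dots\},$$

with independent signs. All these points are extreme. Except at the four points $(\pm1,\pm2)$, the ball coincides locally with a polygon. At $(1,2)$, the radial cone is $\{d_2<0\}\cup\{d_2=0,\ d_1\le0\}$. It is not closed, but it contains one half of every line. By (2.4), claim (U) is true for all data. Claim (R) fails at this point for $A=(0\ \ 1)$ and $b=2$. □

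## 3 Restrictions on the unit ball

### 3.1 Isolated extreme points

Passing to an exposed face costs one equation.

**Lemma 3.1 (inheritance)** *If a compact convex set $C$ satisfies $(\mathrm L_m)$ with $m\ge1$, then its exposed faces satisfy $(\mathrm L_{m-1})$.*

PROOF. Let $F$ be exposed by $u$, and let $W$, of codimension at most $m-1$, isolate $x$ in $F$. Then $W\cap u^\perp$ isolates $x$ in $C$, so that $W\cap u^\perp\cap V_C(x)=\{0\}$. The result follows from $V_F(x)\subset u^\perp\cap V_C(x)$. □

Denote by $X_m(C)$ the set of extreme points of $C$ that are isolated by some subspace of codimension at most $m$. When $C=\mathcal B$, these are the extreme points that $(P_f)$ can recover uniquely from $m$ equations. The next lemma is the main step toward the upper bound. Its proof includes the usual argument showing that the so-called perfect faces of a convex body are countable [14; § 2.2].

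**Lemma 3.2 (countability)** *If a compact convex set $C$ satisfies $(\mathrm L_m)$, then $X_m(C)$ is countable.*

PROOF. We argue by induction on $m$. The set $X_0(C)$ is empty unless $C$ is a singleton. Let $m\ge1$. We may assume that $C$ is a convex body in $\mathbb R^p$, with $p\ge1$. Take $x\in X_m(C)$, isolated by $W$ with $\dim W\ge p-m$, and drop $C$ and $x$ from the notation of the cones.

The affine space $x+W$ misses $\operatorname{int}C$, so it lies in a supporting hyperplane [12; th. 11.2]. The direction space of this hyperplane contains both $W$ and $V$. Since $W\cap V=\{0\}$ by (2.2),

$$\dim V\le m-1.\tag{3.1}$$

Now fix $u\in\operatorname{ri}N$. We claim that

$$V\subset\pm K.\tag{3.2}$$

Suppose instead that $d\in V$ and that neither $d$ nor $-d$ is in $K$. Set

$$W':=\mathbb Rd+(u^\perp\cap V^\perp).$$

Since $W'\subset u^\perp$, (2.1) gives $W'\cap K\subset W'\cap V=\mathbb Rd$. Hence $W'$ isolates $x$. As $u$ is a nonzero vector of $V^\perp$, the codimension of $W'$ is $\dim V\le m-1$. Then $d\in W'\cap V$ contradicts (2.2), which proves (3.2).

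By (2.1), the face exposed by $u$ is $F:=C\cap(x+V)$, and by (3.2), $\operatorname{aff}F=x+V$. The cone $N$ spans $V^\perp$, and its elements are normal to $C$ at every point of $F$. Therefore $\operatorname{ri}F+\operatorname{ri}N$ is a nonempty open subset of $\mathbb R^p$, which the Euclidean projection on $C$ maps into $\operatorname{ri}F$. Distinct faces have disjoint relative interiors, so they give disjoint open sets. It follows that only countably many faces $F$ arise as $x$ ranges over $X_m(C)$.

Each of these faces satisfies $(\mathrm L_{m-1})$ by lemma 3.1. Moreover, $x\in X_{m-1}(F)$, because $V^\perp$ isolates $x$ in $F$ and has codimension at most $m-1$ by (3.1). The induction hypothesis completes the proof. □

### 3.2 Dimension bound

The remaining extreme points are reached through chains of successively exposed faces. Such chains are familiar from facial reduction [1]; see [13] for a related iteration on tangent cones.

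**Proposition 3.3 (dimension bound)** *Let $1\le m\le n-1$, and let $f$ be a finite gauge on $\mathbb R^n$, positive outside the origin, that satisfies $(\mathrm L_m)$. Then*

$$\mathcal H^{n-m}(\operatorname{ext}\mathcal B)=0.$$

*If $m=n-1$, then $\operatorname{ext}\mathcal B$ is countable.*

PROOF. Set $k:=n-m$ and $X:=X_m(\mathcal B)$, a countable set by lemma 3.2. Define $\mathcal F_0:=\{\mathcal B\}$, and let $\mathcal F_{j+1}$ be the family of proper exposed faces of the members of $\mathcal F_j$. A member of $\mathcal F_j$ is a face of $\mathcal B$ of dimension at most $n-j$. It is also the intersection of $\mathcal B$ with an affine space of codimension at most $j$. In particular,

$$\{x\}\in\mathcal F_j\ \text{ for some }j\le m\quad\Longrightarrow\quad x\in X.\tag{3.3}$$

We first show that $\mathcal F_{m-1}$ is countable. If $F\in\mathcal F_{m-1}$, its exposed points belong to $X$ by (3.3). By Straszewicz's theorem, $\operatorname{aff}F$ is the affine hull of finitely many of them. Since $F=\mathcal B\cap\operatorname{aff}F$, the face $F$ is determined by a finite subset of $X$.

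Now let $x\in\operatorname{ext}\mathcal B\setminus X$. Suppose that $x$ belongs to a member of $\mathcal F_j$, with $j\le m$. By (3.3), this member is not a singleton. The extreme point $x$ is then on its relative boundary, hence in one of its proper exposed faces [12; th. 11.6]. Starting from $j=0$, we obtain $F\in\mathcal F_{m-1}$ and a proper face $G\in\mathcal F_m$ of $F$ such that $\dim G\ge1$ and $x$ is on the relative boundary of $G$. Thus

$$\operatorname{ext}\mathcal B\ \subset\ X\ \cup\bigcup_{F\in\mathcal F_{m-1}}\Lambda(F),\tag{3.4}$$

where $\Lambda(F)$ is the union of the relative boundaries of the proper faces of $F$ of positive dimension.

Each $F$ in (3.4) has dimension at most $k+1$. If $\dim F\le k$, its whole relative boundary is $\mathcal H^k$-null. If $\dim F=k+1$, then $\Lambda(F)$ is $\mathcal H^k$-null by Larman's theorem. The union being countable, the first claim follows.

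If $k=1$, each $F$ has dimension at most two. It then has countably many edges, so that $\Lambda(F)$ is countable. □

Larman's theorem is needed only for the vanishing of the measure. The inequality $\dim_H(\operatorname{ext}\mathcal B)\le n-m$ follows from (3.4) alone.

**Corollary 3.4 (semialgebraic gauges)** *If $\mathcal B$ is semialgebraic and $f$ satisfies $(\mathrm L_1)$, then $f$ is polyhedral.*

PROOF. The exposed points of $\mathcal B$ belong to $X_1(\mathcal B)$, so they are countable. They form a semialgebraic set by the Tarski–Seidenberg theorem, hence a finite set. Straszewicz's theorem gives the result. □

For example, the test (L) is already incorrect for some single equation when $f$ is the nuclear norm on matrices with at least two rows and two columns. The next section shows that, without semialgebraicity, the first failure can occur at any rank up to $n-1$, or never.

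## 4 Nonpolyhedral norm recovery

A radial cone that is not closed is harmless for $(\mathrm U_m)$ if its point cannot be isolated with $m$ equations. We confine the nonpolyhedral behavior to a controlled set of points, and then raise the number of equations needed to isolate them.

### 4.1 Free and tied points

A pair $(Z,D)$ of subsets of $\mathbb R^p$, $p\ge1$, is called *admissible* if

- $Z$ is nonempty and compact,
- $D$ has only finitely many points outside each neighborhood of $Z$,
- $C:=\operatorname{co}(Z\cup D)$ has nonempty interior.

Then $Z\cup D$ is compact and $C$ is a convex body, called the *body of the pair*.

A point $x\in C$ is *free* if some $u\in N_C(x)$ satisfies $\langle u,z-x\rangle<0$ for all $z\in Z$. It is *tied* otherwise. Equivalently, $x$ is tied if each vector of $N_C(x)$ is also normal to $C$ at some point of $Z$. Interior points are tied, and only the zero subspace isolates them. Define

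$$\omega(Z,D):=\max\{\dim W:\ W\text{ isolates a tied point in }C\}.$$

**Lemma 4.1 (free points)** *The body $C$ of an admissible pair $(Z,D)$ in $\mathbb R^p$ has a closed radial cone at every free point. Consequently, $C$ satisfies $(\mathrm U_m)$ for all $m<p-\omega(Z,D)$.*

PROOF. Let $x$ be free, with associated vector $u$. Split $Z\cup D$ into the set $E_0$ on which $\langle u,\cdot-x\rangle$ vanishes and its complement $E_1$. For small $\delta>0$, the half-space $\{\langle u,\cdot-x\rangle<-\delta\}$ is a neighborhood of $Z$. Hence $E_0$ is finite, $E_1$ is compact, and $\langle u,\cdot-x\rangle\le-\varepsilon$ on $E_1$ for some $\varepsilon>0$.

The point $x$ belongs to the polytope $\operatorname{co}E_0$. Let $v$ expose the smallest face of this polytope that contains $x$. After replacing $u$ by $u+\tau v$ with a small $\tau>0$, and redefining $E_0$, $E_1$, and $\varepsilon$ accordingly, we may assume that $x\in\operatorname{ri}\operatorname{co}E_0$. Then

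$$K_C(x)=S+\mathbb R_+(Q-x),$$

where $S:=\operatorname{span}(E_0-x)\subset u^\perp$ and $Q:=\operatorname{co}E_1$ is compact.

Consider a convergent sequence $s_i+t_i(q_i-x)$ in this cone. Taking its scalar product with $u$ shows that $\{t_i\}$ is bounded. Along a subsequence, $t_i$ and $q_i$ converge, and then so does $s_i$. The limit is therefore in the cone, which is closed.

If $m<p-\omega(Z,D)$, a subspace of codimension at most $m$ can isolate only free points. At these points $K_C=T_C$, so that (2.3) holds. □

### 4.2 Lifting

The following construction increases the dimension by one without increasing $\omega$. A *$\delta$-net* of $Z$ is a finite subset of $Z$ that has a point within distance $\delta$ of each point of $Z$.

**Lemma 4.2 (lifting)** *Let $(Z,D)$ be admissible in $\mathbb R^p$, with body $C$. There is an admissible pair $(\hat Z,\hat D)$ in $\mathbb R^{p+1}$, with body $\hat C=-\hat C$ and $\hat Z=\pm(Z\times\{2\})$, such that*

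1. *$C\times\{2\}$ is a face of $\hat C$;*
2. *$N_{\hat C}(z,2)=\mathbb R_+e_{p+1}$ for all $z\in Z$;*
3. *$\omega(\hat Z,\hat D)\le\omega(Z,D)$.*

PROOF. For each integer $i\ge1$, choose an $i^{-2}$-net $Z_i$ of $Z$. Set

$$D':=\{(z+\sigma e_l/i,\ 2-i^{-2}):\ i\ge1,\ z\in Z_i,\ 1\le l\le p,\ \sigma\in\{-1,1\}\}$$

and $\hat D:=\pm\big((D\times\{2\})\cup D'\big)$. The points of $D'$ with index $i$ are finite in number and within distance $2/i$ of $\hat Z$. Hence the new pair is admissible, and its body is symmetric.

1) On $\hat Z\cup\hat D$, the last coordinate is at most $2$, with equality exactly on $(Z\cup D)\times\{2\}$. So $e_{p+1}$ exposes $C\times\{2\}$.

2) For $z\in Z$, take $z_i\in Z_i$ with $\|z_i-z\|\le i^{-2}$. Then

$$i\,\big[(z_i+\sigma e_l/i,\ 2-i^{-2})-(z,2)\big]\ \to\ (\sigma e_l,0).$$

The tangent cone at $(z,2)$ thus contains $\mathbb R^p\times\{0\}$, which gives the claim.

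3) Let $\hat x$ be a tied boundary point of $\hat C$. By point 2 and symmetry, all its normal vectors are multiples of $e_{p+1}$. Changing sign if necessary, we have

$$\hat x=(x,2)\ \text{ with }x\in C,\qquad N_{\hat C}(\hat x)=\mathbb R_+e_{p+1}.\tag{4.1}$$

We claim that $x$ is tied in $C$. Suppose that it is free, with associated vector $u$, which is necessarily nonzero. Consider the points $(w,t)\in\hat Z\cup\hat D$ such that $\langle u,w-x\rangle>0$. None of them has $t=2$, since $u\in N_C(x)$. Only finitely many belong to $D'$, since $\langle u,\cdot-x\rangle$ is negative on a neighborhood of $Z$. The others have $t\le-1$. These points therefore form a bounded set on which $t\le2-\varepsilon$, for some $\varepsilon>0$. For large $s>0$, it follows that

$$\langle u,w-x\rangle+s(t-2)\le0\qquad\text{for all }(w,t)\in\hat Z\cup\hat D.$$

Then $(u,s)\in N_{\hat C}(\hat x)$, contrary to (4.1). The claim is proved.

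By (4.1), the tangent cone at $\hat x$ is the half-space $\{d_{p+1}\le0\}$, and the radial cone contains its interior. A subspace that isolates $\hat x$ must then lie in $\mathbb R^p\times\{0\}$. By point 1, it isolates the tied point $x$ in $C$, so its dimension is at most $\omega(Z,D)$. □

**Proposition 4.3 (prescribed face)** *Let $1\le m\le n-1$ and let $C$ be a convex body in $\mathbb R^{n-m}$. There is a nonpolyhedral norm on $\mathbb R^n$ that satisfies $(\mathrm U_m)$ and whose unit ball has a face isometric to $C$. If $m\le n-2$ and $C$ is a Euclidean ball, this norm does not satisfy $(\mathrm L_{m+1})$.*

PROOF. Set $k:=n-m$. The pair $(C,\emptyset)$ is admissible in $\mathbb R^k$. Since $\mathbb R^k$ isolates no point of $C$, we have $\omega(C,\emptyset)\le k-1$. Apply lemma 4.2 $m$ times. The resulting body $\mathcal B\subset\mathbb R^n$ is symmetric, so it is the unit ball of a norm, and it has $C\times\{(2,\dots,2)\}$ as a face. Since $m<n-(k-1)$, lemma 4.1 gives $(\mathrm U_m)$.

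An extreme point of this face is an extreme point of $\mathcal B$. Its normal cone is a half-line, by point 2 of lemma 4.2. This cannot happen in a polytope of dimension $n\ge2$.

If $k\ge2$ and $C$ is a Euclidean ball, then $\mathcal H^{k-1}(\operatorname{ext}\mathcal B)>0$. Proposition 3.3 then excludes $(\mathrm L_{m+1})$. □

With $m=n-1$ and $C$ a segment, we obtain in every dimension a nonpolyhedral norm for which (U) is true for all data. The last claim shows that both hierarchies $(\mathrm U_m)$ and $(\mathrm L_m)$ are strict.

### 4.3 Optimality of the dimension bound

A Euclidean face provides only a set of extreme points of dimension $n-m-1$. To gain the last dimension, we use a family of parallel edges whose endpoints describe a very irregular graph. Graphs of full dimension are well known [15]. We need a quantitative version, which a standard digit construction provides.

**Lemma 4.4 (a thick graph)** *Let $k\ge2$ be an integer and let $\theta$ be a dimension function with $\theta(t)/t^k\to\infty$ as $t\downarrow0$. There are a compact set $\Omega\subset[0,1]^{k-1}$ and a continuous function $\varphi:\Omega\to[0,1]$ whose graph $\Gamma\subset\mathbb R^k$ satisfies $\mathcal H^\theta(\Gamma)>0$.*

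PROOF. Choose positive integers $s_j$, $j\ge1$, such that $s_{j+1}\ge s_j+2$ and

$$\theta(t)\ge4^jt^k\qquad\text{for }0<t\le2^{-s_j}.\tag{4.2}$$

Let $\Omega_0$ be the set of numbers $\alpha=\sum_{i\ge1}\alpha_i2^{-i}$ with $\alpha_i\in\{0,1\}$ and $\alpha_{s_j+1}=0$ for all $j$. No such expansion ends in ones, so it is unique. Hence $\Omega_0$ is compact and the digits are continuous functions on it. Set

$$\Omega:=\Omega_0\times[0,1]^{k-2},\qquad \varphi(\alpha,\eta):=\sum_{j\ge1}\alpha_{s_j}2^{-j}.$$

Take the unconstrained digits of $\alpha$ to be independent fair bits, and take $\eta$ uniformly distributed and independent of them. Let $\mu$ be the law of $(\alpha,\eta,\varphi(\alpha,\eta))$, a probability measure on $\Gamma$.

Fix $l\ge s_1$ and let $r$ be the number of indices $j$ with $s_j\le l$, so that $1\le r\le l$. Up to a null event, membership in a given half-open dyadic cube of side $2^{-l}$ prescribes $\alpha_1,\dots,\alpha_l$ and $\alpha_{s_1},\dots,\alpha_{s_l}$. The first list contains at least $l-r$ unconstrained digits, and the second contains $l-r$ further ones. Taking $\eta$ into account, the cube has measure at most

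$$2^{-2(l-r)}\,2^{-l(k-2)}=4^r2^{-lk}.$$

A set of diameter $t\in\,]2^{-l-1},2^{-l}]$ meets at most $3^k$ of these cubes. Its measure is thus at most $6^k4^rt^k$, which is at most $6^k\theta(t)$ by (4.2), since $t\le2^{-s_r}$. The same estimate shows that points have measure zero. Summing over any sufficiently fine cover of $\Gamma$ gives $\mathcal H^\theta(\Gamma)\ge6^{-k}$. □

**Proposition 4.5 (optimality of the bound)** *Let $1\le m\le n-2$, and let $\theta$ be a dimension function with $\theta(t)/t^{n-m}\to\infty$ as $t\downarrow0$. There is a norm on $\mathbb R^n$ that satisfies $(\mathrm U_m)$ and whose unit ball verifies*

$$\mathcal H^\theta(\operatorname{ext}\mathcal B)>0.$$

*In particular, there is a norm satisfying $(\mathrm U_m)$ with $\dim_H(\operatorname{ext}\mathcal B)=n-m$.*

PROOF. Set $k:=n-m\ge2$ and take $\Omega$, $\varphi$, and $\Gamma$ from lemma 4.4. For $\xi\in\Omega$, define a point on the sphere of radius $k$ in $\mathbb R^k$, and a vertical segment in $\mathbb R^{k+1}$, by

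$$w(\xi):=\big(\xi,\sqrt{k^2-\|\xi\|^2}\big),\qquad S(\xi):=\{w(\xi)\}\times[-1-\varphi(\xi),\ 1+\varphi(\xi)].$$

The set $Z:=\pm\bigcup_{\xi\in\Omega}S(\xi)$ is compact. Choose symmetric $i^{-2}$-nets $Z_i$ of $Z$ and set

$$D:=\pm\{e_1,\dots,e_{k+1}\}\ \cup\ \big\{\big((1-i^{-2})w,\ a+\sigma/i\big):\ i\ge1,\ (w,a)\in Z_i,\ \sigma\in\{-1,1\}\big\}.$$

The pair $(Z,D)$ is admissible in $\mathbb R^{k+1}$, and its body $C$ is symmetric.

*The extreme points.* The first $k$ coordinates of any point of $D$ form a vector of norm less than $k$. Therefore $(w(\xi),0)$ exposes exactly $S(\xi)$, and the upper endpoint of this segment is an extreme point of $C$. The map $(w,a)\mapsto(w_1,\dots,w_{k-1},a-1)$ does not increase distances and sends these endpoints onto $\Gamma$. Hence

$$\mathcal H^\theta(\operatorname{ext}C)\ge\mathcal H^\theta(\Gamma)>0.\tag{4.3}$$

*The value of $\omega$.* Let $z\in Z$ and choose $(w_i,a_i)\in Z_i$ within distance $i^{-2}$ of $z$. Then

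$$i\,\big[\big((1-i^{-2})w_i,\ a_i+\sigma/i\big)-z\big]\ \to\ \sigma e_{k+1}\qquad(\sigma\in\{-1,1\}).$$

So every $u\in N_C(z)$ has $u_{k+1}=0$. The face exposed by such a $u$ contains the whole vertical segment of $Z$ through $z$.

If a hyperplane isolated a tied point $x$, then $\{x\}$ would be the face exposed by some $u\in N_C(x)$. Since $x$ is tied, $u$ would also be normal at a point of $Z$, and this face would contain a segment. This is impossible, and therefore $\omega(Z,D)\le k-1$.

*The lifting.* Apply lemma 4.2 $m-1$ times. This gives a symmetric body $\mathcal B$ in $\mathbb R^n$ that has a face isometric to $C$ and comes from a pair with $\omega\le k-1$. By lemma 4.1, the associated norm satisfies $(\mathrm U_m)$. By (4.3), $\mathcal H^\theta(\operatorname{ext}\mathcal B)>0$.

Finally, take $\theta(t)=t^k\log(1/t)$ for small $t$. Positivity of this measure implies $\dim_H(\operatorname{ext}\mathcal B)\ge k$, and proposition 3.3 gives equality. □

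Propositions 3.3, 4.3, and 4.5 together prove (1.2).

## 5 A characterization of polyhedral gauges

Neither (U) nor (R) implies polyhedrality on its own. For (U), this is proposition 4.3. For (R), the Euclidean norm is a counterexample, by points 2 and 3 of lemma 2.1. Their conjunction does imply it, through Klee's theorem, whose short proof we include.

**Lemma 5.1 (closed radial cones, Klee [8])** *A compact convex set whose radial cones are all closed is a polytope.*

PROOF. We use induction on the dimension, and may assume that the set $C$ is a convex body of positive dimension. Let $x$ be a boundary point, with cones $K=T$, $V$, and $N$, and let $u\in\operatorname{ri}N$. By (2.1), the set

$$C':=\{d\in K\cap V^\perp:\langle u,d\rangle=-1\}$$

is compact and $K=V+\mathbb R_+C'$. The radial cone of $C'$ at $d$ is $(K+\mathbb Rd)\cap V^\perp\cap u^\perp$. It is closed, because $K+\mathbb Rd=K_C(x+\varepsilon d)$ for small $\varepsilon>0$.

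Since $\dim C'<\dim C$, the set $C'$ is a polytope, and $K$ is generated by finitely many feasible directions. Thus $C$ contains a polytope $P\ni x$ with $K_P(x)=K$. The sets $P\subset C\subset x+K$ coincide near $x$, so that a neighborhood of $x$ contains no extreme point other than, possibly, $x$. By compactness, $C$ has finitely many extreme points. □

**Proposition 5.2 (polyhedral gauges)** *For a finite gauge $f$ on $\mathbb R^n$ that is positive outside the origin, the following conditions are equivalent:*

- *(i) $f$ is polyhedral;*
- *(ii) (U) and (R) are true for all data;*
- *(iii) $f$ satisfies $(\mathrm U_{n-1})$ and $(\mathrm R_1)$.*

PROOF. [(i) ⇒ (ii)] This is [5; prop. 4.2 and 4.3].

[(ii) ⇒ (iii)] Immediate.

[(iii) ⇒ (i)] Let $x$ be a boundary point of $\mathcal B$ and let $u\in\operatorname{ri}N$. By (2.1), $u^\perp\cap T=V$ is a subspace. Property $(\mathrm R_1)$ and lemma 2.1, applied with $A=u^\top$, show that $u^\perp\cap K=V\cap K$ is a subspace as well.

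Suppose that $d\in T\setminus K$. By (2.4), $-d\in K$, so that $-d\in V\cap K$. This subspace then contains $d$, a contradiction. Hence $K=T$, and lemma 5.1 applies. □

The number $n-1$ in (iii) cannot be lowered, even if (R) is required for all data.

**Example 5.3 (failure with $n-1$ equations only)** Let $n\ge3$. In $\mathbb R^{n-2}\times\mathbb R\times\mathbb R$, consider the admissible pair formed of $Z:=\pm\{(0,0,2)\}$ and

$$D:=\pm\Big(\big\{(v,0,2):v\in\{-1,1\}^{n-2}\big\}\ \cup\ \big\{(0,\sigma/i,\,2-i^{-2}):i\ge1,\ \sigma\in\{-1,1\}\big\}\Big).$$

Its body $\mathcal B$ is the unit ball of a norm. By lemmas 4.1 and 2.1, claims (U) and (R) are true at free points for every $A$. It remains to examine the tied boundary points.

The tangent cone at $(0,0,2)$ contains $\mathbb R^{n-2}\times\{(0,0)\}$, as well as $e_{n-1}$ and $-e_{n-1}$. So the normal cone there is $\mathbb R_+e_n$. Up to sign, a tied boundary point therefore has the normal cone $\mathbb R_+e_n$ and is of the form $(x,0,2)$, with $x\in[-1,1]^{n-2}$. Moreover, $x$ is interior to this cube. Otherwise, a nonzero normal $u$ to the cube at $x$ would give the additional normal vector $(u,0,s)$ for large $s$. At such a point,

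$$K=\{d_n<0\}\cup\{d_{n-1}=d_n=0\},\qquad T=\{d_n\le0\}.$$

For any subspace $W$, each of $W\cap K$ and $W\cap T$ is a subspace exactly when $W\subset\{d_n=0\}$. By lemma 2.1, (R) is true for all data. A subspace that isolates the point lies in $\{d_n=0\}$ and meets $\{d_{n-1}=d_n=0\}$ only at zero, so its dimension is at most one. By lemma 4.1, the norm satisfies $(\mathrm U_{n-2})$.

On the other hand, the line $\mathbb Re_{n-1}$ isolates $(0,0,2)$ and lies in $V$. Thus $(\mathrm L_{n-1})$ fails, and the norm is not polyhedral. □

## 6 Conclusion

For finite gauges that are positive outside the origin, the validity of the uniqueness characterization of [5], or merely of its linear algebra test, restricts the unit ball by an amount that depends exactly on the number of equations. This restriction is given by (1.2). It never amounts to polyhedrality, which follows only when the characterization is required for all data together with that of the relative interior of the solution set, or under an additional assumption such as semialgebraicity. We have not treated gauges that take infinite values or vanish along a ray, for which the compactness arguments used here would have to be adapted.

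## References

[1] J.M. Borwein, H. Wolkowicz (1981). Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications*, 83, 495–530.

[2] V. Chandrasekaran, B. Recht, P.A. Parrilo, A.S. Willsky (2012). The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12(6), 805–849.

[3] J. Fadili, T.T.A. Nghia, D.N. Phan (2024). Solution uniqueness of convex optimization problems via the radial cone. arXiv:2401.10346.

[4] J. Fadili, T.T.A. Nghia, T.T.T. Tran (2023). Sharp, strong and unique minimizers for low complexity robust recovery. *Information and Inference*, 12(3). arXiv:2111.05444.

[5] J.Ch. Gilbert (2017). On the solution uniqueness characterization in the L1 norm and polyhedral gauge recovery. *Journal of Optimization Theory and Applications*, 172, 70–101. Results are numbered as in hal-01187012v2.

[6] M. Grasmair, M. Haltmeier, O. Scherzer (2011). Necessary and sufficient conditions for linear convergence of $\ell_1$-regularization. *Communications on Pure and Applied Mathematics*, 64(2), 161–182.

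[7] J. He, C. Kan, W. Song (2023). On solution uniqueness and robust recovery for sparse regularization with a gauge: from dual point of view. arXiv:2312.11168.

[8] V. Klee (1959). Some characterizations of convex polyhedra. *Acta Mathematica*, 102, 79–107.

[9] T. Kobos, G. Lewicki (2025). 2-strong uniqueness of a best approximation and of minimal projections in complex polytope norms and their duals. arXiv:2504.03542.

[10] A. Kroó, A. Pinkus (2010). Strong uniqueness. *Surveys in Approximation Theory*, 5, 1–91.

[11] D.G. Larman (1971). On a conjecture of Klee and Martin for convex bodies. *Proceedings of the London Mathematical Society* (3), 23, 668–682. Corrigendum, 36 (1978), 86.

[12] R.T. Rockafellar (1970). *Convex Analysis*. Princeton University Press.

[13] V. Roshchina, L. Tunçel (2019). Facially dual complete (nice) cones and lexicographic tangents. *SIAM Journal on Optimization*, 29(3). arXiv:1704.06368.

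[14] R. Schneider (2014). *Convex Bodies: The Brunn–Minkowski Theory* (second edition). Cambridge University Press.

[15] P. Wingren (1995). Concerning a real-valued continuous function on the interval $[0,1]$ with graph of Hausdorff dimension 2. *L'Enseignement Mathématique*, 41, 103–110.

[16] H. Zhang, W. Yin, L. Cheng (2015). Necessary and sufficient conditions of solution uniqueness in 1-norm minimization. *Journal of Optimization Theory and Applications*, 164(1), 109–122.
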